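# The Price of Esoteric Taste in Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interactive collaborative filtering, in which $n$ users estimate their grades for $m$ objects by probing a few objects each and sharing the results. A user is *prevalent* if $\alpha n$ users lie within distance $D$ of her, and such a user should make $O(D)$ errors in expectation. We ask how many probes are forced by the presence of users who are not prevalent. For $m=n$, constant $\alpha$ and $1\le D\le n^{0.99}$, the optimal number of probes per user is $\Theta(1)$ if everyone is prevalent, $\Theta(\log n/\log\log n)$ if a constant fraction of the users are honest but esoteric, and $\Theta(\log n)$ if a small constant fraction are dishonest. One algorithm attains all three bounds, and the optimal trade-off between them.

## 1 Introduction

In *interactive collaborative filtering*, each of $n$ users holds an unknown binary grade for each of $m$ objects. A *probe* reveals one grade of one user and posts it on a public billboard. The aim is to estimate all grades with small *probe complexity*, which is the largest number of probes asked of a single user. This is possible for $(\alpha,D)$-*prevalent* users, who have $\alpha n$ users within Hamming distance $D$. The benchmark for them is $O(D)$ errors.

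Nisgav and Patt-Shamir [10] drew attention to the rest of the population, and distinguished three situations. The population may be *homogeneous*, with every user prevalent, as the algorithm of Gilbert et al. [5] nearly requires. It may contain *esoteric* users, who are honest but not prevalent. Or it may contain *dishonest* users, who play "bait and switch" by choosing their grades as the run unfolds. Algorithm **A** of [10] tolerates any number of esoteric users, and yet needs fewer probes than the algorithm of [5]. One might conclude that the distinction matters only to particular algorithms. We ask whether it is inherent:

*If only the prevalent users have to be served, how many probes does the presence of the others cost?*

To keep this cost separate from the cost of high confidence, we measure the expected number of errors of each prevalent user.

**Our contribution.** Let $m=n$, let $\alpha\le 1/4$ be constant, and put $\Lambda=\log(n/D)$. Suppose that up to $b$ users are esoteric and up to $f$ are dishonest, where $f$ is at most a small multiple of $\alpha n$. We prove (Theorem 3) that the optimal probe complexity for $O(D)$ expected errors is
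$$\Theta\left(1+\frac{\Lambda}{\log(2+\Lambda n/b)}+\frac{\Lambda}{\log(n/f)}\right).$$
For $1\le D\le n^{0.99}$ this separates the three situations.

| Population | Probes per user |
|---|---|
| Homogeneous, or with $n^{0.99}$ exceptions of either kind | $\Theta(1)$ |
| Honest, with a constant fraction esoteric | $\Theta(\log n/\log\log n)$ |
| A small constant fraction dishonest | $\Theta(\log n)$ |

The same table holds for $D=0$, when all prevalent tastes must be recovered exactly with probability $0.99$.

The algorithm works for every $\alpha$ and every $m\ge n$. For honest populations with $b\le\alpha n$, it is within a factor $O(\log(2/\alpha))$ of optimal. Repetition also improves the high-probability bound of [10] for every $\alpha$ (Corollary 2). The algorithm runs in polynomial time, but it uses many rounds, in most of which a given user is idle. We have not optimized constants.

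**Related work.** We quote bounds for $m=n$. Awerbuch et al. [2] solve the case $D=0$ with $O(\frac1\alpha\log n)$ probes. A matching lower bound is attributed to them in [10], where failure probabilities are $n^{-\Omega(1)}$. By Corollary 2, it does not extend to constant failure probability with honest users.

Alon et al. [1] gave the first algorithms for $D>0$. Gilbert et al. [5] obtain $O(D)$ errors with $O(\alpha^{-2}\log^{3.5}n)$ probes, provided that all users except $O(\alpha n)$ dishonest ones are prevalent. The algorithms of [10] use $O(\frac D\alpha\log^2n)$ and $O(\frac1\alpha\log^3n)$ probes. Other work changes the kind of grade or probe [3, 4]. We know of no earlier sublogarithmic bound for general $D$, and no earlier separation of the three populations.

In crowdsourcing, Steinhardt et al. [12] tolerate a dishonest majority with a workload independent of $n$. Their error is an additive $\varepsilon$ per object, at a cost polynomial in $1/\varepsilon$. Karger et al. [6] show that error rate $\varepsilon$ needs $\Omega(\log(1/\varepsilon))$ answers per task when workers cannot be reused. Our lower bounds also exploit objects seen only by unreliable users, but must handle algorithms that screen users and reuse them.

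Our algorithm borrows several ideas. Refining a partition of the users until its classes nearly agree is the role of Algorithm **Sep** [9, 10]. Comparing users across repeated partitions, and setting aside the objects on which a user is atypical, come from [10]. Choosing disjoint balls greedily is the clustering step of [11]. The charging in Lemma 3 resembles analyses of random coordinate cuts (see, e.g., [7]).

**Organization.** Section 2 sets up the model. Section 3 presents the algorithm, and Section 4 proves the lower bounds.

## 2 Preliminaries

**Instances.** There is a set $P$ of $n$ users and a set $O$ of $m\ge n$ objects. Each *honest* user $i$ has a vector $A_i\in\{0,1\}^O$, fixed before the run, and answers probes truthfully. Given $0<\alpha\le1$ and a real $0<D\le m$, write
$$k=\lceil\alpha n\rceil,\qquad \delta=D/m,\qquad \Lambda=\log(m/D),$$
with logarithms to base 2. An honest user is *prevalent* if at least $k$ honest users, counting herself, are within Hamming distance $D$ of her. Otherwise she is *esoteric*. Any $D<1$ describes the case of identical tastes.

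The remaining users are *dishonest*. They may collude and answer arbitrarily, and a missing answer counts as 0. They know the instance, the billboard and all coins tossed so far, but not future coins. We write $b$ and $f$ for upper bounds on the numbers of esoteric and dishonest users. A term involving $b$ or $f$ is omitted when that parameter is zero.

**Outputs.** Each user $i$ receives a vector $\hat A_i$. An algorithm has *expected error* $E$ if $\mathbb E\,\mathrm{dist}(\hat A_i,A_i)\le E$ for every instance, every dishonest strategy and every prevalent user $i$.

**Algorithms.** In each round the algorithm may ask each user for at most one grade. Its choices depend on the billboard and on public coins. Its probe complexity is the worst-case number of probes asked of any user.

**Simple bounds on probe complexity.** Let $n\ge2k$. Give $k$ users a common uniformly random vector, and give the others the zero vector. With fewer than $m/2k$ probes each, the $k$ users leave more than half of the objects unprobed. Hence expected error at most $m/4$ requires $m/2k$ probes, even in a homogeneous population.

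## 3 Algorithm T: Voting in teams

In this section we present the algorithm behind all our upper bounds. It has three integer parameters: a redundancy $r\ge1$, a horizon $T\ge m/D$, and a repetition count $\ell\ge3$. Set
$$s=3r,\quad \rho=\frac{600r}{k},\quad M=\lceil\rho T\rceil,\quad Q'=\left\lceil\frac{3400rm}{k}\right\rceil,\quad Q=Q'+\left\lceil\frac{5n}{k}\right\rceil,\quad K=40\ell .$$
We assume $k\ge600r$. Otherwise every user can probe all objects, at cost $m\le 600rm/k$.

**Tool: Splitting on a small sample.** Procedure **Split** maintains a partition of the users into *classes*. It divides a class whenever a small sample of its members disagrees about a random object.

> **Algorithm 1: Split.** Initially all users are *active* and form one class. For $t=1,\dots,T$:
>
> 1. Draw $j_t\in O$ uniformly, and *call* each user independently with probability $\rho$. Called active users probe $j_t$.
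> 2. *Split* every class in which at least $s$ called members posted 0 and at least $s$ posted 1. That is, its other members probe $j_t$ too, and the class is divided according to the posted grades.
> 3. Every active user who has been called $M$ times, or has taken part in $Q$ splits, *retires*. She becomes inactive and forms a class by herself.

A run costs each user at most $M+Q$ probes. Members of the same class have always taken part in the same number of splits.

**Algorithm description.** Algorithm **T** uses several runs of **Split** to form disjoint teams, and each team votes on every object.

> **Algorithm 2: T$(r,T,\ell)$.**
>
> 1. Run **Split** $K$ times in succession, with fresh coins. Let $\mathrm{sep}_t(u,w)$ be the number of runs in which $u$ and $w$ are in different classes after step $t$.
> 2. For each user $u$, let $t(u)$ be the largest $t\in\{0,\dots,T\}$ for which $\{w:\mathrm{sep}_t(u,w)\le\ell\}$ has at least $k/2$ members. Let $Z_u$ be this set for $t=t(u)$.
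> 3. Scan the users by non-increasing $t(u)$. Declare $Z_u$ a *team* if it is disjoint from all earlier teams.
> 4. Each team $Z$ chooses $\lfloor |Z|/8s\rfloor$ disjoint committees of $8s$ members uniformly at random, and deals the objects evenly among them. Each committee probes its objects. The team's vector consists of the committee majorities, with ties broken arbitrarily.
> 5. User $u$ outputs the vector of the first team that meets $Z_u$.

The samples are too small to detect every disagreement in a class. It will suffice that an object is detected at least about as often as it would spoil a vote. The main difficulty is to show that classes do not exhaust their $Q$ splits too early, and this is where the three populations differ.

**Analysis.** Throughout this section we assume
$$\left(\frac{b}{2rm}\right)^r\le\delta\qquad\text{and}\qquad\left(\frac{1700f}{k}\right)^r\le\delta. \tag{1}$$
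We begin with one run of **Split**. Lemmas 1–4 hold conditionally on all earlier runs. "Time $t$" means the end of step $t$.

**Notation.** For each prevalent $u$, fix a set $P(u)$ of exactly $k$ honest users within distance $D$ of her. Let $O(u)$ be the set of objects on which at most $k/4$ members of $P(u)$ disagree with $u$. Counting disagreements gives $|O\setminus O(u)|\le4D$.

A user $w\in P(u)$ is *lost to $u$* by time $t$ if they disagree on one of $j_1,\dots,j_t$, or if one of them has been called $M$ times. User $u$ is *supported* as long as at most $k/2$ members of $P(u)$ are lost to her. While $u$ is active, her class contains every member of $P(u)$ who is not lost.

**Lemma 1.** *Let $u$ be prevalent and let $\sigma\le T$ be a stopping time. Each $w\in P(u)$ is lost by time $\sigma$ with probability at most $3\delta\,\mathbb E\sigma$. Hence $u$ is unsupported at time $\sigma$ with probability at most $6\delta\,\mathbb E\sigma$.*

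*Proof.* The expected number of draws up to $\sigma$ on which $u$ and $w$ disagree is at most $\delta\,\mathbb E\sigma$. Each of them is called $\rho\,\mathbb E\sigma$ times in expectation. She therefore reaches $M$ calls with probability at most $\rho\,\mathbb E\sigma/M\le\mathbb E\sigma/T\le\delta\,\mathbb E\sigma$. The second claim follows by Markov's inequality. ∎

From now on fix a prevalent user $i$. We use the following notation.

- $C_t$ is the set of honest members of $i$'s class if $i$ is active and supported at time $t$. Otherwise $C_t=\emptyset$.
- $\Delta(u)$ is the set of objects on which an honest user $u$ disagrees with $i$.
- $x_t(j)$ is the number of $u\in C_t$ with $j\in\Delta(u)$.
- $\psi(x)=\min\{1,50x/k\}^s$ for $x\ge s$, and $\psi(x)=0$ for $x<s$.
- $h_t(u)=\sum_{j\in\Delta(u)\cap O(i)}\psi(x_t(j))$ if $u\in C_t$, and $h_t(u)=0$ otherwise.

The function $\psi$ is non-decreasing, and $\psi(k/4)=1$. The sets $C_t$ decrease with $t$, so $x_t(j)$ and $h_t(u)$ are non-increasing. The quantity $h_t(u)$ controls how quickly $u$ is removed.

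**Lemma 2.** *Given the history up to time $t<T$, a user $u\in C_t$ is absent from $C_{t+1}$ with probability at least $h_t(u)/4m$. Consequently, $\Pr[h_t(u)\ge y]\le e^{-ty/4m}$ for all $t\le T$ and $y>0$.*

*Proof.* We first show that a set of $x$ users contains $s$ called users with probability at least $\psi(x)/2$. We may assume $x\ge s$. If $\rho x\ge s$, this holds because a binomial median is at least the floor of the mean. Otherwise, take $s$ disjoint groups of $\lfloor x/s\rfloor\ge x/2s$ users. Independently, each contains a called user with probability at least $1-e^{-\rho x/2s}\ge\rho x/4s=50x/k$.

Now suppose $j_{t+1}=j\in\Delta(u)\cap O(i)$. The set $C_t$ contains at least $k/2$ members of $P(i)$, so at least $k/4$ of its members agree with $i$ on $j$. Another $x_t(j)$ disagree. Both sides contain $s$ called users with probability at least $\psi(x_t(j))/4$. In that case the class is split, whatever the dishonest users post, and $u$ leaves. Averaging over $j$ proves the first claim.

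The events $\{h_t(u)\ge y\}$ decrease with $t$. By the first claim, each has probability at most $1-y/4m$ given the preceding one. ∎

Call an object $j$ *light* at time $t$ if $x_t(j)<k/4$. Splits on light objects are the wasteful ones, because they remove few users. Let $\lambda_t(u)$ be the number of light objects in $\Delta(u)$ if $u\in C_t$, and 0 otherwise. The next lemma shows that a prevalent user contributes few light disagreements, however far she is from $i$.

**Lemma 3.** *If $u$ is prevalent, then $\mathbb E\lambda_t(u)\le52D$ for every $t\le T$.*

*Proof.* Let $L=|\Delta(u)|$. We may assume $L>16D$.

Suppose that at some time $\tau$, user $u$ is supported and belongs to $C_\tau$. Then $C_\tau$ contains at least $k/2$ members of $P(u)$, so $x_\tau(j)\ge k/4$ for every $j\in\Delta(u)\cap O(u)$. Therefore
$$\lambda_\tau(u)\le4D\qquad\text{and}\qquad h_\tau(u)\ge L-8D\ge L/2 .$$

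Let $\sigma$ be the first time $\tau$ at which $u$ is unsupported or $u\notin C_\tau$, with $\sigma=T$ if there is none. By Lemma 2, $\mathbb E\sigma\le8m/L$.

If $\lambda_t(u)>4D$, then at time $t$ user $u$ is unsupported and still belongs to $C_t$. She was therefore unsupported at time $\sigma$. By Lemma 1 this has probability at most $6\delta\cdot8m/L=48D/L$. Since $\lambda_t(u)\le L$ always, $\mathbb E\lambda_t(u)\le4D+48D$. ∎

We can now show that $i$ keeps her neighbors for about $m/D$ steps.

**Lemma 4.** *There is an absolute constant $c_1$ such that $\Pr[w\notin C_t]\le c_1\delta t$ for all $w\in P(i)$ and $t\le T$.*

*Proof.* By Lemma 1, the probability that $w$ is lost or $i$ is unsupported at time $t$ is at most $9\delta t$. If neither happens and $w\notin C_t$, then $i$ has retired after $Q$ splits. Each of these took place at a step $\tau+1\le t$ with $C_\tau\ne\emptyset$. We count such splits, writing $j=j_{\tau+1}$.

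At most $4n/k$ of them are on objects that are not light, since each of those removes at least $k/4$ users. In at most $Q'$ of them, more than $b/Q'$ esoteric members of $C_\tau$ disagree with $i$ on $j$, since those members are removed.

In every other split, $j$ is light and at most $b/Q'$ esoteric members disagree with $i$. At least $s=3r$ called members posted the opposite of $A_{i,j}$, so at least $r$ of them are of the same kind. Note that a given set of $x$ users contains $r$ called users with probability at most $(e\rho x/r)^r\le(1700x/k)^r$.

- *Esoteric.* At a given step, such a split has probability at most $(1700b/kQ')^r\le(b/2rm)^r\le\delta$.
- *Dishonest.* At a given step, such a split has probability at most $(1700f/k)^r\le\delta$.
- *Prevalent.* Consider the called prevalent users $u\in C_\tau$ for whom $j$ is a light object in $\Delta(u)$. By Lemma 3, their expected number is at most $\rho n\cdot52D/m$. The expected number of such splits by time $t$ is thus at most $52\rho n\delta t/r=31200\,(n/k)\,\delta t$.

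Reaching $Q$ splits requires either a split of one of the first two kinds, or at least $n/k$ splits of the third. By Markov's inequality, this has probability at most $2\delta t+31200\,\delta t$. ∎

Next we combine the runs, indicating run $a$ by a superscript. Call a time $t$ *good* if at least $k/2$ members of $P(i)$ each belong to $C_t^a$ for all but at most $\ell$ values of $a$. Let $Z$ be the team whose vector $i$ outputs.

**Lemma 5.** *Time $t$ fails to be good with probability $O((\delta t)^4)$. If $t$ is good, every honest member of $Z$ belongs to $C_t^a$ for all but at most $4\ell$ values of $a$.*

*Proof.* By Lemma 4, a given $w\in P(i)$ is missing in more than $\ell$ runs with probability at most
$$\min\left\{1,\binom{40\ell}{\ell+1}(c_1\delta t)^{\ell+1}\right\}\le(40e\,c_1\delta t)^4 .$$
Markov's inequality gives the first claim.

If $t$ is good, then $t\le t(i)$. By the scanning order, $Z=Z_w$ for some $w$ with $t(w)\ge t(i)$, and $Z$ meets $Z_i$. The function $\mathrm{sep}_t$ satisfies the triangle inequality and is non-decreasing in $t$. Hence $\mathrm{sep}_t(i,u)\le3\ell$ for all $u\in Z$. Finally, since $t$ is good, $C_t^a$ is empty in at most $\ell$ runs. ∎

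For an honest user $u$, let $\mu_t(u)$ be the $(K/2)$-th largest of $h_t^1(u),\dots,h_t^K(u)$. These numbers bound the error of the vote.

**Lemma 6.** *Condition on the $K$ runs, and suppose $t$ is good. Then the expected number of errors of $i$ is at most*
$$5D+\frac{22}{|Z|}\sum_{u\in Z\text{ honest}}\mu_t(u).$$

*Proof.* Let $y(j)$ be the number of honest members of $Z$ who disagree with $i$ on $j$. If the vote on $j$ is wrong, its committee contains $2s$ of these users or $2s$ dishonest users.

A committee contains $2s$ members of a given set of size $y$ with probability at most $\binom{8s}{2s}(y/|Z|)^{2s}\le(11y/|Z|)^{2s}$. Recall that $|Z|\ge k/2$. For the dishonest users, this probability is at most $(22f/k)^{2s}\le\delta$, by (1). For the honest users it is zero if $y(j)<2s$, and otherwise at most $(11y(j)/|Z|)\min\{1,22y(j)/k\}^s$. In both cases it is at most $(11y(j)/|Z|)\,\psi(y(j)/2)$.

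Counting every object outside $O(i)$ as an error, we bound the expected error by
$$5D+\frac{11}{|Z|}\sum_{u\in Z\text{ honest}}H(u),\qquad\text{where}\quad H(u)=\sum_{j\in\Delta(u)\cap O(i)}\psi\big(y(j)/2\big).$$

It remains to show that $H(u)\le2\mu_t(u)$. By Lemma 5, each of the $y(j)$ users is missing from $C_t^a$ in at most $4\ell$ runs. So for each $j$, we have $x_t^a(j)\ge y(j)/2$ in all but at most $8\ell$ runs.

Over any $16\ell$ runs with $u\in C_t^a$, the values $h_t^a(u)$ therefore sum to at least $8\ell H(u)$, and one of them is at least $H(u)/2$. There are at least $36\ell$ runs with $u\in C_t^a$. Hence $h_t^a(u)\ge H(u)/2$ in at least $20\ell=K/2$ runs. ∎

This yields our first main result.

**Theorem 1.** *Assume (1) and $T\ge m/D$. Algorithm $\mathbf T(r,T,\ell)$ has expected error $O(\gamma D)$, where $\gamma=1+\log(1/\alpha)/\ell$. Its probe complexity is $O(\ell r(m+T)/k)$. The implied constants are absolute.*

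*Proof.* The runs cost each user at most $K(M+Q)$ probes. The teams are disjoint and each has at least $k/32s$ committees, so the vote costs at most $\lceil32sm/k\rceil$. This gives the probe bound.

Fix $t\ge1$, and put $\theta=8m/Kt$ and $y_0=\theta\,(K\ln2+2\ln(n/k))$. By Lemma 2 and a union bound over sets of $K/2$ runs, for every $z\ge0$,
$$\Pr[\mu_t(u)\ge y_0+z]\le2^Ke^{-(y_0+z)/\theta}=(k/n)^2e^{-z/\theta}.$$
Thus $(\mu_t(u)-y_0)^+$ has $L^2$ norm at most $\sqrt2\,\theta k/n$. Define
$$W_t=y_0+\frac2k\sum_{u\text{ honest}}(\mu_t(u)-y_0)^+ .$$
By the triangle inequality, $\|W_t\|_2\le y_0+2\sqrt2\,\theta=O(\gamma m/t)$. By Lemma 6, when $t$ is good the conditional expected error is at most $5D+22W_t$.

Let $t^*$ be the largest good power of two in $[1,1/\delta]$. If there is none, then time 1 is not good. By Lemma 5, this case contributes $O(m\delta^4)=O(D)$ to the expected error.

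For each power of two $t\le1/\delta$ we have $\Pr[t^*=t]=O((\delta t)^4)$. This is trivial if $2t>1/\delta$, and otherwise $t^*=t$ implies that $2t$ is not good. By Cauchy–Schwarz, summing over these powers of two,
$$\sum_t\mathbb E\big[W_t\mathbf 1_{t^*=t}\big]=O\Big(\sum_t\frac{\gamma m}{t}(\delta t)^2\Big)=O(\gamma m\delta)=O(\gamma D).\qquad∎$$

**Corollary 1.** *Let $D\ge1$ and $f\le k/3400$. Expected error $O(D)$ is attainable with*
$$O\left(\frac{m}{\alpha n}\log\frac2\alpha\cdot\left(1+\frac{\Lambda}{\log(2+\Lambda m/b)}+\frac{\Lambda}{\log(k/f)}\right)\right)$$
*probes. Alternatively, the factor $\log(2/\alpha)$ can be moved from the probes to the error.*

*Proof.* Take $T=m$, and either $\ell=3\lceil\log(2/\alpha)\rceil$ or $\ell=3$. Condition (1) says that $r\log(2rm/b)\ge\Lambda$ and $r\log(k/1700f)\ge\Lambda$. Both hold when $r$ is a sufficiently large constant times the inner parenthesis.

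To check the first inequality, it suffices that $\log(2rm/b)=\Omega(\log(2+\Lambda m/b))$. This is clear if $m/b\ge\Lambda$. Otherwise it follows from $r\ge1+\Lambda/\log(2+\Lambda^2)$. ∎

With honest users, neither $b$ nor $D$ needs to be known. If $T=m$ and $(2r)^r\ge m$, the hypotheses of Theorem 1 hold for all $D\ge1$ at once. So with $r=O(\log m/\log\log m)$, every user $i$ gets expected error $O(D_i+1)$, where $D_i$ is the distance to her $k$-th nearest user.

We also obtain guarantees that hold for all prevalent users simultaneously.

**Corollary 2.** *Let $m=n$ and $f\le k/3400$.*

1. *For $D\ge1$, at $O(\log n)$ times the cost in Corollary 1, all prevalent users make $O(D)$ errors with probability $1-n^{-\Omega(1)}$. For an arbitrary honest population, this cost is $O\big(\frac{\log(2/\alpha)}{\alpha}\cdot\frac{\log^2n}{\log\log n}\big)$.*
2. *For constant $\alpha$, all $(\alpha,0)$-prevalent users can be reconstructed exactly with probability $0.99$, at a constant times the cost in Corollary 1 for $D=1$.*

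*Proof.* For part 1 we use the amplification of [8]. Repeat the algorithm $O(\log n)$ times, and let $E=O(D)$ bound its expected error. By the Markov and Chernoff bounds, with high probability more than half of the outputs of each prevalent user $i$ lie within $4E$ of $A_i$. She chooses the output around which the smallest ball contains more than half of her outputs. That ball has radius at most $8E$, so her choice is within $12E$ of $A_i$.

For part 2, apply Theorem 1 with a small constant $D=\eta<1$ and $T=\lceil m/\eta\rceil$. Each prevalent user then errs with probability $O(\eta)$. There are at most $1/\alpha$ prevalent tastes. For small enough $\eta$, Markov's inequality shows that with probability $0.99$ each of them is output by at least $k/2$ users.

At most $2/\alpha$ vectors are output that often. As in [2], each user now repeatedly probes an object on which two surviving candidates differ, and discards the candidates that are wrong there. This takes at most $2/\alpha$ further probes. ∎

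## 4 Lower bounds

In this section we show that the terms involving $b$ and $f$ are necessary. In the hard instances, a few users deviate from a popular taste so rarely that screening misses most of them. Some objects are then probed only by these users, and the algorithm cannot tell whether they all deviated there.

Let $n\ge3k$ and $1\le b\le k$. Until the end of Theorem 2, $b$ counts the deviating users, whether esoteric or dishonest. Consider an algorithm of probe complexity $q\ge1$. Put
$$N=k+b,\qquad R=\lceil2Nq/m\rceil,$$
and assume $b\ge4R$.

**The hard instances.** Fix a set $S$ of $N$ users. Users outside $S$ are honest and have the zero vector. Independently choose a uniform $v\in\{0,1\}^O$ and a uniform $b$-subset $B\subseteq S$. The $k$ users of $S\setminus B$ are honest and have vector $v$. Thus everyone outside $B$ is $(\alpha,0)$-prevalent. Let $i^*$ be the first user of $S\setminus B$.

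Some probes $(u,j)$ with $u\in S$ are *marked*. A member of $B$ answers $1-v_j$ to a marked probe, and $v_j$ to an unmarked one. We consider two scenarios.

- *Esoteric.* Draw independent bits $\xi_{u,j}$ with mean $p=b/(2R^2m)$. The probe $(u,j)$ is marked if $\xi_{u,j}=1$. Each $u\in B$ is then an honest user with the fixed vector $v\oplus\xi_u$. Put $\kappa=p^R$.
- *Dishonest.* Draw independent bits $\xi_j$ with mean $p=b^2/(8R^2Nm)$. The probe $(u,j)$ is marked if $\xi_j=1$ and fewer than $R$ members of $B$ have probed $j$ before. So the coalition tells each lie $R$ times and then switches to the truth. Put $\kappa=p$.

Probes within a round are taken in a fixed order. A repeated probe gets its earlier answer, so we may assume there are none. We fix the algorithm's coins, and average over them at the end.

**Analysis.** A member of $S$ is *exposed* once she makes a marked probe. Given $v$ and $\xi$, we can simulate the run while revealing a user's membership in $B$ only at the moment she is exposed. This is also true in the dishonest scenario: when $\xi_j=1$, every member of $S$ who probes $j$ is exposed until $R$ members of $B$ have done so.

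Consequently, at every point of this simulation, the unexposed members of $B$ form a uniformly random subset, of known size, of the unexposed members of $S$.

**Lemma 7.** *With probability at least $1/2$, at most $b/2R$ users are ever exposed.*

*Proof.* Let $X$ be the number of exposed users. In the esoteric scenario, each new probe is marked with probability $p$. So $\mathbb EX\le Nqp\le Rmp/2=b/4R$, and Markov's inequality applies.

In the dishonest scenario, each of the first $\lfloor b/2\rfloor+1$ exposures reveals a member of $B$ with conditional probability at least $b/2N$. At most $R\sum_j\xi_j$ members of $B$ are ever exposed. Hence
$$\mathbb E\min\{X,\lfloor b/2\rfloor+1\}\le\frac{2N}{b}\,Rpm=\frac b{4R}.$$
Since $\lfloor b/2\rfloor+1>b/2R$, Markov's inequality applies again. ∎

Call an object *captured* if at most $R$ members of $S$ probe it and all of them belong to $B$.

**Lemma 8.** *Condition on $B$ and on the transcript of probes and answers. Then $i^*$ errs on different objects independently, and on each captured object with probability at least $\kappa/2$.*

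*Proof.* Given $B$, a transcript arises exactly when, for every $j$, the recorded probes of $j$ receive the recorded answers. The condition for $j$ involves only $v_j$ and the bits $\xi$ belonging to $j$. So the bits $v_j$ remain independent. The output of $i^*$ is fixed by the conditioning.

If $j$ is captured, each answer to it from $S$ is $v_j\oplus\xi_{u,j}$ in the first scenario, and $v_j\oplus\xi_j$ in the second. Since $p\le1/2$, either value of $v_j$ has likelihood between $\kappa$ and 1. Each value thus has posterior probability at least $\kappa/2$. ∎

We can now prove our second main result.

**Theorem 2.** *Under the assumptions above, define*
$$F_{\rm eso}=\frac m{16}\left(\frac b{3Rm}\right)^{2R},\qquad F_{\rm dis}=k\left(\frac b{8k}\right)^{2R+2}.$$
*If $F_{\rm eso}\ge8$, there is an honest instance with at most $b$ esoteric users in which some $(\alpha,0)$-prevalent user makes at least $F_{\rm eso}$ errors with probability at least $1/4$. The same statement holds for $F_{\rm dis}$, with $b$ dishonest users and no esoteric ones.*

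*Proof.* Select each captured object with probability $\kappa/2$, using fresh independent coins. By Lemma 8, the number of errors of $i^*$ stochastically dominates the number of selected objects. It suffices to bound the latter.

Condition on $v$, $\xi$ and a complete simulation in which at most $b/2R$ users are exposed. These users probe at most $qN/2R\le m/4$ objects. At most $Nq/R\le m/2$ objects are probed by more than $R$ members of $S$. This leaves a set $J$ of at least $m/4$ objects, each probed by at most $R$ members of $S$, all unexposed.

For $j\in J$, let $Y_j$ indicate that $j$ is selected, and let $Y=\sum_{j\in J}Y_j$. At least $b/2$ members of $B$ are unexposed. So each $j\in J$ is captured with probability at least $((b/2-R)/N)^R\ge(b/4N)^R$. Hence
$$\mathbb EY\ge2F_0,\qquad\text{where}\quad F_0=\frac{m\kappa}{16}\left(\frac b{4N}\right)^R .$$

If $j$ and $j'$ have disjoint sets of probers in $S$, then $\mathrm{Cov}(Y_j,Y_{j'})\le0$, because $B$ is sampled without replacement. Each $j$ shares a prober with at most $Rq$ other objects $j'$, and for these $\mathbb E[Y_jY_{j'}]\le\kappa\,\mathbb EY_j$. In both scenarios $\kappa\le b/(2R^2m)$, so $Rq\kappa\le b/4N\le1$. Therefore $\mathrm{Var}\,Y\le2\,\mathbb EY$.

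If $F_0\ge8$, Chebyshev's inequality gives $\Pr[Y<F_0]\le8/\mathbb EY\le1/2$. Together with Lemma 7, this shows that $i^*$ makes at least $F_0$ errors with probability at least $1/4$. The bound holds for every fixing of the algorithm's coins. Hence some fixed $(B,v,\xi)$ attains it over those coins.

It remains to evaluate $F_0$. In the esoteric scenario, $N\le m$ gives
$$F_0=\frac m{16}\left(\frac{b^2}{8R^2Nm}\right)^R\ge F_{\rm eso}.$$
In the dishonest scenario, $b\le k\le N\le2k$ and $8R^2\le8^R$ give
$$F_0=\frac N{8R^2}\left(\frac b{4N}\right)^{R+2}\ge F_{\rm dis}.\qquad∎$$

**Corollary 3.** *For every constant $C$ there is $c>0$ such that the following holds whenever $n\ge3k$. An algorithm with expected error $CD$ needs*

1. *$\Omega\Big(\frac mk\big(1+\frac{\Lambda}{\log(2+\Lambda m/b)}\big)\Big)$ probes against $b\le k$ esoteric users, if $1\le D\le cm$;*
2. *$\Omega\Big(\frac mk\big(1+\frac{\log(k/D)}{\log(2k/f)}\big)\Big)$ probes against $f\le k$ dishonest users, if $1\le D\le ck$.*

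*Proof.* By Section 2, $q\ge m/2k$. Hence $R\le4kq/m+1\le6kq/m$, and it suffices to bound $R$ from below.

For part 1 we may assume $R\le\Lambda$. If $b<4R$, then $\Lambda m/b\ge m/4$, so the inner parenthesis is $O(1)$ and we are done. Otherwise Theorem 2 gives $F_{\rm eso}\le\max\{8,4CD\}$. For small $c$, it follows that
$$2R\log(3\Lambda m/b)\ge\Lambda-O(1)\ge\Lambda/2 .$$

For part 2, use $f$ in place of $b$, and assume $R\le\log(k/D)$. If $f<4R$, then $f\le4\log k$, and the inner parenthesis is again $O(1)$. Otherwise $F_{\rm dis}\le\max\{8,4CD\}$, which gives
$$(2R+2)\log(8k/f)\ge\tfrac12\log(k/D).\qquad∎$$

Combining the two sections answers the question of the introduction.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every fixed $\alpha\in(0,1/4]$ there is $c>0$ such that, for $m=n$, $1\le D\le cn$, $b\le n$ and $f\le\alpha n/3400$, the least probe complexity that guarantees expected error $CD$ is*
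$$\Theta\left(1+\frac{\Lambda}{\log(2+\Lambda n/b)}+\frac{\Lambda}{\log(n/f)}\right),\qquad\Lambda=\log\frac nD .$$

*Proof.* The upper bound is Corollary 1. For the lower bound, apply Corollary 3 once with $\min\{b,k\}$ esoteric users and once with $f$ dishonest users, and note that $k=\Theta(n)$. The constant term follows from Section 2. ∎

Theorem 2 bounds the probability of failure, so these lower bounds with $D=1$ also apply to exact reconstruction with probability $0.99$. Thus part 2 of Corollary 2 is tight as well.
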